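\documentclass{article}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate, amsmath, amsthm, amssymb}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\dif{\mathrm d}
\def\ep{\varepsilon}
\def\F{\mathcal F}
\def\L{\mathcal L}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\title{A short proof of the threshold theorem for irreversible investment with learning from the past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the investment problem of Tolonen-Weckstr\"om, in which an unknown Brownian drift takes one of two values, rewards are discounted at a positive rate, and each of finitely many investments instantly reveals a fixed amount of extra data. We give a short proof of its main theorem: at every step it is optimal to invest once the belief reaches the unique solution of the smooth fit equation, and the discounted generator applied to the value function is non-increasing. Written in terms of odds, the smooth fit equations follow an explicit recursion that starts from an affine function and preserves convexity and monotonicity. The rest is calculus and one application of It\^o's formula. The recursion also shows that the boundaries are strictly ordered, and that they are monotone in the discount rate and in the amount of extra data.
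\end{abstract}

\section{Introduction}\label{ch1}

Consider an investor who buys a project in $N$ equal parts without knowing whether its value is $\mu_1>0$ or $\mu_0<0$. The value is observed in Brownian noise, and rewards are discounted at a rate $r>0$. Each purchase gives access to old records, which are worth $\ep>0$ time units of observation and take no time to read. This is the model of \textbf{learning from the past} introduced by Tolonen-Weckstr\"om~\cite{TW}. It leads to $N$ nested stopping problems for the posterior probability $\Pi$ that the project is good.

The main result of that article, \cite[Theorem~5.1]{TW}, solves these problems. With $n$ purchases left, one should buy as soon as $\Pi$ is at or above a boundary $b_n$, the unique solution of a smooth fit equation. The value function $V_n$ is the corresponding smooth fit candidate, and $\L V_n$ is non-increasing, where $\L$ is the discounted generator of $\Pi$. The difficulty is that the $n$th payoff contains the unknown function $V_{n-1}$.

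We prove the same theorem, under the same assumptions, by computing the smooth fit equations. In terms of the odds $x=\pi/(1-\pi)$ of the belief $\pi$, the $n$th equation is $H_n(x)=0$, where $H_1$ is affine and increasing and
\begin{equation}\label{introrec}
H_{n+1}(x)=H_1(x)+\E\left[H_n^+(x\Lambda)\right].
\end{equation}
Here $\Lambda$ is lognormal with mean one and $H^+=\max\{H,0\}$. The reason for~\eqref{introrec} is that optimal stopping replaces $H_n$ by its positive part, while learning multiplies the odds by $\Lambda$. The recursion plainly keeps $H_n$ increasing and convex. Monotonicity gives the unique boundary and shows that the candidate dominates the payoff. Convexity gives the monotonicity of $\L V_n$.

\subsection{Related literature}

Investment timing with an unknown two-valued drift is studied in~\cite{DMV}, and a model in which investment improves the signal is studied in~\cite{LBD}. The only earlier proof of the theorem that we know of is the one in~\cite{TW}. It obtains convexity of $V_n$ from results on convexity preservation and Bermudan approximation. It then carries the monotonicity of $\L V_n$ through the learning step with the backward equation and a non-crossing property of paths, locates two auxiliary points, and applies the maximum principle three times. None of these steps is needed below, and we use no result of~\cite{TW}. We do keep its formulation, its candidate, and the standard martingale verification.

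The ideas that we use have precedents. Passing to the likelihood ratio is classical in sequential analysis~\cite{S1978} and is applied to investment timing in~\cite{Klein}. Finding a boundary by maximizing the ratio of the payoff to a harmonic function is the method of Beibel and Lerche~\cite{BL}. In terms of odds, the problem resembles a perpetual swing option~\cite{CT} whose refraction period is not discounted, and recursive first-order conditions for such options appear in~\cite{LYZ}.

Closest in method is the work of Long and Zhang~\cite[Section~3.1]{LZ} on swing options for L\'evy processes. They write each payoff as the expectation of a monotone function of the running maximum at an exponential time, and they derive a recursion for these functions. Equation~\eqref{introrec} is the undiscounted counterpart of their recursion, and after a change of measure their method offers another route to the threshold form. Here the recursion comes from one differentiation under an expectation, so that no running maximum, representation of the payoff, or change of measure at stopping times is required. We also add the convexity argument, which supplies the assertion about $\L V_n$.

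\subsection{Structure of the article}

Section~\ref{ch2} states the problem. Section~\ref{ch3} recalls the candidate solution and passes to odds, and Section~\ref{ch4} treats the recursion~\eqref{introrec}. The theorem is proved in Section~\ref{ch5}. Section~\ref{ch6}, which is not needed for the proof, reads off some comparative statics.

\section{Problem set-up}\label{ch2}

Fix $\mu_0<0<\mu_1$, positive constants $\sigma$, $r$, $\ep$, and an integer $N\geq1$. Put
\[
\rho:=\frac{\mu_1-\mu_0}{\sigma},\qquad K:=\frac{-\mu_0}{\mu_1-\mu_0}\in(0,1).
\]
The investor observes $X_t=\mu t+\sigma W_t$, where $W$ is a Brownian motion independent of $\mu$, and $\P_\pi(\mu=\mu_1)=\pi=1-\P_\pi(\mu=\mu_0)$ with $\pi\in(0,1)$. Let $\P^i$ denote the law given $\mu=\mu_i$, and let $\Pi_t:=\P_\pi(\mu=\mu_1\mid\F^X_t)$ be the belief process.

We use the standard filtering formulas for this model (see~\cite{LS,S1978}). The density $\Lambda_t$ of $\P^1$ with respect to $\P^0$ on $\F_t^X$ equals $\exp(\rho W_t-\rho^2t/2)$ under $\P^0$, and
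\begin{equation}\label{filter}
\frac{\Pi_t}{1-\Pi_t}=\frac{\pi}{1-\pi}\,\Lambda_t,\qquad \dif\Pi_t=\rho\,\Pi_t(1-\Pi_t)\,\dif B_t,
\end{equation}
where $B$ is a $\P_\pi$-Brownian motion in the filtration of $X$, which is also that of $\Pi$. The discounted generator of $\Pi$ is
\[
\L f(\pi):=\frac{\rho^2\pi^2(1-\pi)^2}{2}f''(\pi)-rf(\pi).
\]

The problem of~\cite{TW} is the following. Starting from $V_0:=0$, define for $n=1,\ldots,N$
\begin{equation}\label{problem}
g_n(\pi):=\pi-K+\E_\pi\left[V_{n-1}(\Pi_\ep)\right],\qquad
V_n(\pi):=\sup_\tau\E_\pi\left[e^{-r\tau}g_n(\Pi_\tau)\right].
\end{equation}
The supremum is over stopping times of $\Pi$, and the reward is zero on $\{\tau=\infty\}$. The induction in Section~\ref{ch5} shows that each $V_n$ is bounded and continuous, so the next payoff is well defined.

\section{The candidate solution}\label{ch3}

Let $\gamma>1$ solve $\gamma(\gamma-1)=2r/\rho^2$ (this is $\gamma_+$ in~\cite{TW}), and set
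\[
G(\pi):=(1-\pi)\left(\frac{\pi}{1-\pi}\right)^{\gamma},\qquad h_n:=G'g_n-Gg_n'.
\]
The smooth fit equation is $h_n(b_n)=0$. Given a solution $b_n\in(0,1)$, the candidate value function and stopping time are
\begin{equation}\label{candidate}
\hat V_n(\pi):=\begin{cases}\dfrac{g_n(b_n)}{G(b_n)}\,G(\pi),&\pi<b_n,\\[2mm] g_n(\pi),&\pi\geq b_n,\end{cases}
\qquad \tau_n:=\inf\{t\geq0:\Pi_t\geq b_n\}.
\end{equation}
At $b_n$, second derivatives of $\hat V_n$ are taken from the right.

From now on $x=\pi/(1-\pi)$. To a function $f$ on $(0,1)$ we associate the function $\tilde f$ on $(0,\infty)$ defined by
\[
f(\pi)=(1-\pi)\tilde f(x).
\]
Thus $\tilde G(x)=x^\gamma$ and $\tilde g_1(x)=(1-K)x-K$. Note that $f$ is bounded exactly when $\tilde f$ has linear growth, meaning $|\tilde f(x)|\leq C(1+x)$. Writing $\Lambda:=\Lambda_\ep$, we introduce the operators
\[
Du(x):=\gamma u(x)-xu'(x),\qquad Tu(x):=\E^0\left[u(x\Lambda)\right].
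\]

\begin{lem}\label{lem:odds}
The following hold.
\begin{enumerate}[(i)]
\item If $f$ is bounded and Borel, then $\E_\pi[f(\Pi_\ep)]=(1-\pi)\,T\tilde f(x)$.
\item With $H:=D\tilde f$, and wherever the derivatives exist,
\begin{equation}\label{identities}
(G'f-Gf')(\pi)=x^{\gamma-1}H(x),\qquad
\L f(\pi)=-\frac{\rho^2\pi}{2}\left(H'(x)+(\gamma-1)\frac{H(x)}{x}\right).
\end{equation}
\item If $u$ is $C^1$ and both $u$ and $Du$ have linear growth, then $Tu$ is smooth and $DTu=TDu$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On $\F^X_\ep$, the measure $\P_\pi$ has density $1-\pi+\pi\Lambda=(1-\pi)(1+x\Lambda)$ with respect to $\P^0$. By~\eqref{filter} we have $\Pi_\ep=x\Lambda/(1+x\Lambda)$, so $(1+x\Lambda)f(\Pi_\ep)=\tilde f(x\Lambda)$.

(ii) The chain rule gives $f'=(1+x)\tilde f'-\tilde f$ and $f''=(1+x)^3\tilde f''$. Hence
\[
G'f-Gf'=\tilde G'\tilde f-\tilde G\tilde f'=x^{\gamma-1}H,\qquad
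\L f=\frac{\rho^2}{2(1+x)}\left(x^2\tilde f''-\gamma(\gamma-1)\tilde f\right),
\]
and the last bracket equals $-xH'-(\gamma-1)H$.

(iii) In the variable $\log x$, the operator $T$ is convolution with a Gaussian density, so $Tu$ is smooth. Since $xu'=\gamma u-Du$ has linear growth, $|\Lambda u'(x\Lambda)|\leq C(1/x+\Lambda)$. We may therefore differentiate under the expectation, which gives $x(Tu)'(x)=\E^0[x\Lambda\,u'(x\Lambda)]$, as required.
\end{proof}

\section{The smooth fit equations}\label{ch4}

Define functions on $[0,\infty)$ by
\begin{equation}\label{recursion}
H_1(x):=(\gamma-1)(1-K)x-\gamma K,\qquad H_{n+1}:=H_1+T(H_n^+).
\end{equation}
Observe that $H_1=D\tilde g_1$. We shall see in Section~\ref{ch5} that $H_n=D\tilde g_n$ for every $n$.

\begin{lem}\label{lem:H}
Each $H_n$ is convex, strictly increasing and of linear growth, with $H_n(0)=-\gamma K$. It has exactly one zero $x_n$, and $x_n>0$.
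\end{lem}

\begin{proof}
The first sentence holds for $H_1$. If it holds for $H_n$, then $H_n^+$ is convex, non-decreasing, of linear growth, and zero at the origin. These properties survive multiplying the argument by $\Lambda>0$ and taking expectations, as $\E^0[\Lambda]=1$. Adding $H_1$ gives the first sentence for $H_{n+1}$. Finally, $H_n$ is continuous, negative at the origin, and at least $H_1$, which tends to infinity.
\end{proof}

\section{Main results}\label{ch5}

We first solve one step of the problem.

\begin{prop}\label{prop:step}
Suppose that $g_n$ is bounded and $C^2$, and that $D\tilde g_n=H_n$. Then $b_n:=x_n/(1+x_n)$ is the only zero of $h_n$ in $(0,1)$, we have $V_n=\hat V_n$, the time $\tau_n$ is optimal, and $\L V_n$ is non-increasing. Moreover, $V_n$ is bounded and $C^1$, and $D\tilde V_n=H_n^+$.
\end{prop}

\begin{proof}
By~\eqref{identities}, $h_n(\pi)=x^{\gamma-1}H_n(x)$. Thus $h_n$ is negative on $(0,b_n)$, zero at $b_n$, and positive on $(b_n,1)$. Write $v:=\hat V_n$, which is a bounded function. Since $(g_n/G)'=-h_n/G^2$, the ratio $g_n/G$ is largest at $b_n$. Hence $v\geq g_n$, and $v$ is $C^1$ because the derivative of the ratio vanishes at $b_n$.

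As $D\tilde G=0$, we have $D\tilde v=H_n^+$. By~\eqref{identities} again,
\[
\L v(\pi)=-\frac{\rho^2\pi}{2}\left(H_n'(x)+(\gamma-1)\frac{H_n(x)}{x}\right)\mathbf 1_{\{\pi\geq b_n\}}.
\]
On $[x_n,\infty)$, both $H_n'(x)$ and
\[
\frac{H_n(x)}{x}=\frac{H_n(x)-H_n(0)}{x}-\frac{\gamma K}{x}
\]
are non-negative and, by the convexity of $H_n$, non-decreasing. So $\L v$ is non-positive and non-increasing on $(0,1)$.

It remains to verify that $v=V_n$. Since $v'$ is locally Lipschitz, It\^o's formula applies to $v$ (by the It\^o--Tanaka and occupation times formulas, \cite[Section~VI.1]{RY}). It gives
\[
Y_t:=e^{-rt}v(\Pi_t)=v(\pi)+\int_0^te^{-rs}\L v(\Pi_s)\,\dif s+M_t,
\]
where $M$ is a continuous local martingale with $M_0=0$. Let $\theta_k\uparrow\infty$ be bounded stopping times that localize $M$. For any stopping time $\tau$ we get $\E_\pi[Y_{\tau\wedge\theta_k}]\leq v(\pi)$, with equality for $\tau=\tau_n$ because $\L v=0$ on $(0,b_n)$. The process $Y$ is bounded and tends to $Y_\infty:=0$, so letting $k\to\infty$ yields
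\[
\E_\pi\left[e^{-r\tau}g_n(\Pi_\tau)\right]\leq\E_\pi[Y_\tau]\leq v(\pi).
\]
For $\tau=\tau_n$ both inequalities are equalities, as $v=g_n$ on $[b_n,1)$. Hence $V_n=v$ and $\tau_n$ is optimal.
\end{proof}

The main theorem follows by iterating this step.

\begin{thm}[{Theorem~5.1 of~\cite{TW}}]\label{mainthm}
Consider problem~\eqref{problem} with $\mu_0<0<\mu_1$ and $\sigma,r,\ep>0$. For every $n\in\{1,\ldots,N\}$, the equation $h_n(b_n)=0$ has a unique solution $b_n\in(0,1)$, and
\[
b_1=\frac{\gamma K}{\gamma+K-1}.
\]
The value function $V_n$ equals the candidate $\hat V_n$ of~\eqref{candidate} on $(0,1)$, the stopping time $\tau_n$ is optimal, and $\L V_n$ is non-increasing.
\end{thm}

\begin{proof}
It suffices to check the hypothesis of Proposition~\ref{prop:step} for every $n$. It holds for $n=1$, and solving $H_1(x_1)=0$ gives the stated value of $b_1$. Suppose that it holds for $n$. Then $V_n$ is bounded and $C^1$, and $D\tilde V_n=H_n^+$ has linear growth. By Lemma~\ref{lem:odds}(i) and (iii), the payoff $g_{n+1}$ is bounded and smooth, with $\tilde g_{n+1}=\tilde g_1+T\tilde V_n$ and
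\[
D\tilde g_{n+1}=D\tilde g_1+TD\tilde V_n=H_1+T(H_n^+)=H_{n+1}.\qedhere
\]
\end{proof}

\section{Sensitivity analysis}\label{ch6}

The dependence of the boundaries on the parameters is explored numerically in~\cite[Section~6]{TW}. Part of it can be read off from~\eqref{recursion}.

\begin{cor}
In the setting of Theorem~\ref{mainthm},
\[
\frac{b_n}{1-b_n}=c_n\cdot\frac{\gamma}{\gamma-1}\cdot\frac{K}{1-K},
\]
where $c_n$ depends only on $n$ and $\rho^2\ep$, is non-increasing in $\rho^2\ep$, and satisfies $1=c_1>c_2>\cdots>0$. In particular, $b_1>b_2>\cdots>b_N$. If the other three of the parameters $K,\rho,r,\ep$ are held fixed, then $b_n$ is strictly increasing in $K$, strictly decreasing in $r$, and non-increasing in $\ep$.
\end{cor}

\begin{proof}
We have $x_1=\gamma K/((\gamma-1)(1-K))$. The functions $J_n(y):=H_n(x_1y)/(\gamma K)$, with $J_0:=0$, satisfy
\[
J_{n+1}(y)=y-1+T(J_n^+)(y),\qquad n\geq0.
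\]
This recursion involves only the law of $\Lambda$, so the zero $c_n=x_n/x_1$ of $J_n$ depends only on $n$ and $\rho^2\ep$.

Suppose that $J_n^+\geq J_{n-1}^+$, with strict inequality for large arguments, as is the case for $n=1$. Since $\Lambda$ is unbounded, $J_{n+1}-J_n=T(J_n^+-J_{n-1}^+)>0$ on $(0,\infty)$. This gives $c_{n+1}<c_n$, and also the same supposition for $n+1$.

Increasing $\rho^2\ep$ multiplies $\Lambda$, in law, by an independent positive factor of mean one. By Jensen's inequality, this does not decrease $Tu$ when $u$ is convex. Since $T$ preserves order, induction shows that $J_n$ is non-decreasing in $\rho^2\ep$, so $c_n$ is non-increasing. Finally, $\gamma$ is strictly increasing in $r$ and does not depend on $K$ or $\ep$.
\end{proof}

\end{document}
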